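# Uniform Contact Forces in Truss Topology Optimization: The Sharp Overload Factor for Several Load Cases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klarbring, Petersson, and Rönnqvist showed that, for one load and unbounded gap variables, linear programming gives the stiffest truss with a uniform contact force distribution. This work determines how much of that result survives for L load cases. We consider ground structures that can translate toward the obstacle and in which a uniform distribution is statically possible for each load. A convex program then gives bar volumes and gaps for which no contact force exceeds L times its uniform value.

For every L ≥ 2, this factor is sharp. It is NP-hard to distinguish ground structures that admit exactly uniform forces from those in which every design has a factor of at least L. This holds for sparse substructures of the square lattice that stand on a flat floor and carry one vertical force, applied at any L distinct magnitudes. The same construction shows that the single-load problem becomes NP-hard under any fixed bound on the gaps. Finally, the existence of an exactly uniform design is NP-complete for two load cases and complete for the existential theory of the reals for three or more.

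**Key Words.** Unilateral contact, truss topology design, uniform contact force, multiple load cases, approximation threshold, computational complexity.

## 1. Introduction

When an elastic structure rests on a rigid obstacle, the designer can influence the contact forces through the distribution of material and through the initial gaps. Klarbring (Ref. 1) showed that a gap minimizing the equilibrium potential energy makes these forces uniform. Klarbring, Petersson, and Rönnqvist (Ref. 2) combined this with the ground structure approach of Dorn, Gomory, and Greenberg (Ref. 3). They proved that the stiffest truss with uniform contact forces is obtained by rescaling the solution of a linear programming (LP) problem. In particular, a uniform distribution that is statically possible can always be realized elastically.

The gap found in Ref. 2 is fitted to one load, including its magnitude, and it is chosen from an unbounded set. It is natural to ask whether these two features are essential. When stiffness is the only objective, several load cases cause no basic difficulty: convex formulations with contact were given by Kočvara, Zibulevsky, and Zowe (Ref. 4) and by Ben-Tal, Kočvara, Nemirovski, and Zowe (Ref. 5). Objectives involving the contact forces have been treated by Hilding, Klarbring, and Pang (Ref. 6) and by Kristiansen, Poulios, and Aage (Ref. 7), and a heuristic for several loads is given in Ref. 8. We know of no earlier approximation threshold for the peak contact force in topology design.

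As regards complexity, truss design with discrete bar sizes is NP-hard; see Yates, Templeman, and Boffey (Ref. 9). Angeris, Vučković, and Boyd (Ref. 10) show hardness for continuous design when the system matrix is an arbitrary affine function of the design. Neither result applies here, where the volumes are continuous and the matrix is the stiffness matrix of a truss.

Call the largest ratio of a contact force to its uniform value the *overload factor*. Under the assumptions of Section 2 (a free translation toward the obstacle, and static feasibility of uniform forces), the results are as follows:

(i) for L load cases, a convex extension of the LP problem of Ref. 2 gives an overload factor of at most L (Theorem 3.1);

(ii) for L ≥ 2, it is NP-hard to distinguish a best factor of 1 from a best factor of L, even if all loads are multiples of one point force (Theorem 5.1);

(iii) for one load and any fixed bound on the gaps, it is NP-hard to decide whether uniform forces can be attained (Corollary 5.2);

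(iv) the existence of an exactly uniform design is NP-complete for L = 2 and ∃ℝ-complete for L ≥ 3 (Theorems 6.1 and 6.2).

The lower bounds use sparse ground structures contained in the square lattice with diagonals. These are assembled from parts that each transmit a single force pattern. That idea comes from the rank-one, or uniloadable, networks of Refs. 11–13. The lattice version needed here is proved in Section 4.

## 2. State Problem and Design Problems

The notation follows Ref. 2. A ground structure has m bars of lengths $l_b$ and Young modulus E, and r contact directions. A small displacement u produces the bar elongations Bu and the displacements Cu toward the obstacle. The stiffness matrix is

$$K(t)=B^T\operatorname{diag}\{Et_b/l_b^2\}B.$$

A *design* consists of bar volumes and gaps,

$$t\in\mathcal T=\{t\ge0\mid 1_m^Tt=V\},\qquad g\in\mathcal G=\{g\mid 1_r^Tg=0\}.$$

A *state* of the design under a load f is a pair (u, p) such that

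$$K(t)u=f+C^Tp,\tag{1}$$

$$Cu\le g,\qquad p\le0,\qquad p^T(Cu-g)=0.\tag{2}$$

Its bar forces are $s_b=Et_b(Bu)_b/l_b^2$. Problem $(\mathcal C)$ of Ref. 2 is to minimize the compliance $(1/2)f^Tu$ over the designs and states in which p is a constant vector.

For loads $f^1,\dots,f^L$, we assume throughout:

(H1) C has rank r, and there is $u_0$ with $Bu_0=0$ and $Cu_0=1_r$;

(H2) for each k, the resultant $P_k:=u_0^Tf^k$ is positive, and $F^k:=f^k-(P_k/r)C^T1_r$ lies in the range of $B^T$.

Assumption (H1) describes, for instance, a structure standing on a floor. The range condition in (H2) is the existence condition of Ref. 2, in the form given in Lemma 7.1 there.

Two states for the same design and load satisfy

$$(u-u')^TK(t)(u-u')=(p-p')^TC(u-u')\le0.$$

Hence K(t)u is unique, and by (H1) so is p. Multiplying (1) by $u_0^T$ gives $1_r^Tp^k=-P_k$. The overload factor is

$$\rho(t,g)=\max_{k,i}\ r|p_i^k|/P_k,$$

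with $\rho=+\infty$ if some load has no state. Thus $\rho\ge1$, with equality exactly when the forces are uniform in every load case. We study two problems:

$(\mathcal P_L)$ Minimize $\rho(t,g)$ over $\mathcal T\times\mathcal G$.

$(\mathcal U_L)$ Decide whether some design has $\rho(t,g)=1$.

In statements about complexity, the nodal coordinates, C, the loads, E, and V are rational, and any prescribed displacement directions are coordinate directions.

## 3. Convex Formulation

With several loads, we require uniformity only on the average:

$$\sum_{k=1}^Lp^k/P_k=-(L/r)1_r.\tag{3}$$

Since every term is nonpositive, (3) implies $\rho\le L$.

Let $\mathcal F$ be the polyhedron of all $(s^k,p^k)_{k\le L}$ satisfying (3) and

$$B^Ts^k=f^k+C^Tp^k,\qquad p^k\le0.$$

It is nonempty by (H2). Put $n_b(s)=\big(\sum_k(s_b^k)^2/P_k\big)^{1/2}$, and consider the second-order cone problem

$$(\mathrm{SOC})\qquad \min_{\mathcal F}\ \sum_bl_bn_b(s).$$

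For L = 1, this is the limit design problem of Ref. 2, up to a constant factor.

**Theorem 3.1.**

(a) A design with $\rho\le L$ can be computed exactly in polynomial time.

(b) A solution of (SOC) and its multipliers give a design that minimizes $\sum_k(f^k)^Tu^k/P_k$ among all designs satisfying (3). This design has $\rho\le L$, and its weighted compliance does not exceed that of any exactly uniform design.

**Proof.** Let Ψ(s) be a finite, convex, coercive function. The $p^k$ are bounded on $\mathcal F$, so Ψ attains its minimum there. The constraints are affine, so multipliers exist. Write them as $\bar u^k/P_k$ for equilibrium and $-\bar g$ for (3). The KKT conditions are

$$(B\bar u^k/P_k)_k\in\partial\Psi(s),\qquad C\bar u^k\le\bar g,\qquad (p^k)^T(C\bar u^k-\bar g)=0.\tag{4}$$

Adding $cu_0$ to every $\bar u^k$ and $c1_r$ to $\bar g$, for a suitable c, we obtain $\bar g\in\mathcal G$.

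For (a), take $t_b=V/m$ and $\Psi=\sum_bl_b^2n_b^2/(2Et_b)$. The first condition in (4) is then the elastic law, so $(\bar u^k,p^k)$ are states of $(t,\bar g)$. In the unknowns $s_b^k/l_b$ and $p^k$, this is a convex quadratic program with rational data. It can be solved exactly in polynomial time (Ref. 14), after which (4) is a linear feasibility problem.

For (b), take $\Psi=\sum_bl_bn_b$, with minimum $\Psi_*$. If $\Psi_*=0$, take any t, together with g = 0 and $u^k=0$. Otherwise, put

$$t_b=Vl_bn_b/\Psi_*,\qquad (u^k,g)=(\Psi_*/EV)(\bar u^k,\bar g).$$

Where $n_b>0$, (4) gives $(B\bar u^k)_b=l_bs_b^k/n_b$. Where $n_b=0$, both $t_b$ and $s_b^k$ vanish. So the elastic law holds again.

For any design satisfying (3), we have $\sum_kg^Tp^k/P_k=0$. Hence, by (1), (2), and the Cauchy–Schwarz inequality,

$$\sum_k\frac{(f^k)^Tu^k}{P_k}=\sum_{t_b>0}\frac{l_b^2n_b^2}{Et_b}\ge\frac{\Psi_*^2}{EV}.$$

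The constructed design gives equality. □

## 4. Lattice Structures with Prescribed Statics

A *lattice structure* is a plane ground structure whose bars are sides or diagonals of unit squares of $\mathbb Z^2$ and meet only at nodes. No displacements are prescribed. The contact nodes, called *feet*, lie on the horizontal axis, and all other nodes lie above it. The vector Cu lists the downward displacements of the feet. Assumption (H1) holds, with $u_0$ the unit downward translation.

A *ternary system* is a linear system

$$Ax=\eta,\qquad a_R-a_0=\lambda,\tag{5}$$

where $a_0,\dots,a_R$ are distinct components of $x\in\mathbb R^J$, and A is an integer matrix with at most three nonzero entries in each row. We allow $\eta_\nu\ne0$ only in rows that read $x_j=\eta_\nu$. Define $Qx\in\mathbb R^{2R}$ by

$$(Qx)_{\pm i}=a_i-a_{i-1},\qquad i=1,\dots,R.$$

**Lemma 4.1.** From a ternary system, one can construct in polynomial time a lattice structure with feet $(\pm3i,0)$, $i=1,\dots,R$, a linear load map $f(\lambda,\eta)$, and an $m\times J$ matrix S, with the following properties.

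(a) $B^Ts=f(\lambda,\eta)+C^Tp$ holds if and only if $s=Sx$ and $p=-Qx$ for a solution x of (5).

(b) Each row of S has exactly one nonzero entry. Column j has an entry of modulus 1 and no entry of modulus above $2\max\{1,\max_\nu|A_{\nu j}|\}$.

(c) $f(\lambda,0)$ is one downward force of size 2λ, and $f(0,\eta)$ consists of vertical forces with zero resultant.

**Proof.** Each unknown will be a horizontal girder, and the equations will be enforced by vertical posts.

*Step 1: Normalization.* A multiple $cx_j$, with c a positive integer, can be formed by $O(\log c)$ rows of the types $x'=x$ and $x''=x+x'$. So we may suppose that all coefficients are 0 or ±1. We also add copies $a_i'=a_i$. Each new unknown is a nonzero multiple of an original one, so it suffices to treat the enlarged system. Number its unknowns so that $a_0,a_0'$ come first.

*Step 2: Girders.* Let $T_c(\xi)=\max\{c-|\xi|,0\}$. Give row $\nu=1,2,\dots$ the abscissa $c_\nu=3R+3\nu$, and define

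$$h_j(\xi)=h_j^0(\xi)+\sum_\nu A_{\nu j}T_1(\xi-c_\nu),$$

where

$$h_j^0=\begin{cases}T_{3i+2}-T_{3i},&x_j=a_i,\ 0\le i<R,\\ T_{3i+4}-T_{3i},&x_j=a_i',\ 0\le i<R,\\ -T_{3R},&x_j=a_R\text{ or }a_R',\\ 0,&\text{otherwise.}\end{cases}$$

The slopes of $h_j$ are 0 and ±1, and $|h_j|<D:=3R+2$. Put $X=\max_\nu c_\nu+2$ and $Y_j=3jD$. Girder j consists of:

- an upper chord, the graph of $Y_j+D+h_j$ over $[-X,X]$;
- a lower chord at height $Y_j-D$ over $[-X,X]$;
- a middle chord at height $Y_j$ over $[-X-D,X+D]$;
- at each end, the triangle joining the three chord ends.

Different girders are disjoint. A *kink* is a point of an upper chord at which the jump of slope, denoted by $h_j''(c)$, is nonzero.

*Step 3: Posts and feet.* On each vertical line, join consecutive kinks by posts. For $c=\pm3i$, add the triangle with vertices $(c,0)$, $(c-1,1)$, $(c+1,1)$, and join each of these vertices by a post to the lowest kink above it. Subdivide all straight members at the lattice points.

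A subdivision point lies on one member, or on two members that cross. Equilibrium there says precisely that the force is constant along each of them.

The line $\xi=0$ has four kinks, belonging to $a_0,a_0',a_R,a_R'$. Apply the downward force 2λ at the second from below. For a row $x_j=\eta_\nu$, apply the upward forces $-\eta_\nu/2,\ \eta_\nu,\ -\eta_\nu/2$ at the kinks with abscissas $c_\nu-1,\ c_\nu,\ c_\nu+1$. This defines f and gives (c).

*Step 4: Equilibrium.* Horizontal equilibrium at the kinks says that the horizontal component of tension in upper chord j is a constant, which we call $x_j/2$. The end triangles are then in equilibrium exactly when the lower chord carries $x_j/2$, the middle chord $-x_j$, the inclined sides $x_j/\sqrt2$, and the vertical sides $-x_j/2$.

The upper chord exerts the upward force $h_j''(c)x_j/2$ on its kink at c. Let Φ(c) be the sum of these forces over j. Then

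$$\Phi(c_\nu)=-(Ax)_\nu,\qquad\Phi(c_\nu\pm1)=(Ax)_\nu/2.$$

So these lines can be equilibrated if and only if $Ax=\eta$. In that case $a_i'=a_i$, and

$$\Phi(0)=2(a_R-a_0),$$

$$\Phi(c)=-a_i,\qquad\Phi(c-1)=\Phi(c+1)=a_{i-1}/2\qquad(c=\pm3i).$$

The line $\xi=0$ therefore gives $a_R-a_0=\lambda$. In the triangle of foot ±i, equilibrium requires the force $a_{i-1}/\sqrt2$ in the inclined sides, the force $-a_{i-1}/2$ in the top side, and the upward reaction $a_i-a_{i-1}$. All post forces are determined by summation along their lines. This proves (a).

It remains to check (b) for the posts. A line belonging to a row has at most three kinks. Each of its posts is thus attached to the highest or the lowest kink, and carries a nonzero multiple of that kink's unknown. The posts above a foot carry $a_{i-1}/2$, $-a_i/2$, or $-a_i$. Those on $\xi=0$ carry, up to sign, $a_0$, $2a_R$, and $a_R$. □

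Property (b) matters because the designer controls every bar. It ensures that the bars in $I_j=\{b\mid S_{bj}\ne0\}$ act together as one spring, as the next lemma shows.

Let $\mathcal N$ be the solution space of (5) for $\lambda=0$, $\eta=0$, and put $\omega_j=\sum_bl_b|S_{bj}|\ge1$. The component of a vector e that belongs to the unknown $a_i$ is written $e(a_i)$, and similarly for other unknowns.

**Lemma 4.2.**

(a) For each $t\in\mathcal T$, there are numbers $\kappa_j\in[0,EV]$, depending only on t, with the following property. If (1) holds with $f=f(\lambda,\eta)$, then the associated solution x of (5) and $e:=S^TBu$ satisfy

$$x_j=\kappa_je_j\quad\text{for all }j,\tag{6}$$

$$e^Tw+(Cu)^TQw=0\quad\text{for all }w\in\mathcal N.\tag{7}$$

(b) For each nonzero $\kappa\ge0$, there is $t\in\mathcal T$, positive if κ is positive, with the following property. If x solves (5) and $e\perp\mathcal N$ satisfies (6), then some u satisfies (1) with $f=f(\lambda,\eta)$, $p=-Qx$, and

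$$Cu=0,\qquad f^Tu=(x^Te)\sum_j\kappa_j\omega_j^2/(EV).\tag{8}$$

**Proof.** (a) If $t_b=0$ for some $b\in I_j$, then $x_j=0$, and we take $\kappa_j=0$. Otherwise, the elastic law gives (6) with

$$1/\kappa_j=\sum_{b\in I_j}S_{bj}^2l_b^2/(Et_b)\ge1/(EV).\tag{9}$$

For $w\in\mathcal N$, Lemma 4.1 gives $B^TSw=-C^TQw$. Multiplication by $u^T$ yields (7).

(b) For $b\in I_j$, define volumes and elongations by

$$t_b=\alpha\kappa_j\omega_jl_b|S_{bj}|/E,\qquad \delta_b=\operatorname{sign}(S_{bj})\,l_be_j/(\alpha\omega_j),$$

where $\alpha=EV/\sum_j\kappa_j\omega_j^2$. Then $t\in\mathcal T$, the elongations δ produce the bar forces Sx, and $S^T\delta=e/\alpha$.

The kernel of $(s,p)\mapsto B^Ts-C^Tp$ is $\{(Sw,-Qw)\mid w\in\mathcal N\}$, and $(\delta,0)$ is orthogonal to it. Hence $Bu=\delta$ and $Cu=0$ for some u. Equation (1) follows from Lemma 4.1, and $f^Tu=(Sx)^T\delta=x^Te/\alpha$. □

## 5. Sharpness of the Factor L

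**Theorem 5.1.** Fix $L\ge2$, positive rationals E, V, and $P_1<\dots<P_L$, and a number $\varepsilon>0$. Consider lattice structures with 2L feet that satisfy (H2), where load case k is a downward force $P_k$ at one node, the same for all k. It is NP-hard to distinguish between the following cases.

(a) Some design with g = 0 has uniform contact forces for every positive magnitude of the load. Its compliance is at most $1+\varepsilon$ times the optimal value of $(\mathcal C)$ for that load.

(b) Every design that carries the L loads puts the whole load on two feet in some load case. In particular, $\rho\ge L$ for all designs.

The reduction is described first, and the proof follows in Section 5.3.

**5.1. A Network with Gains.** The Hamiltonian cycle problem is NP-complete for digraphs whose in-degrees and out-degrees are at most two; see Plesník (Ref. 15). By splitting one vertex, the same holds for Hamiltonian paths from a start vertex with no entering arc to an end vertex with no leaving arc. Let H be such a digraph, with N ≥ 2 vertices and no loops. We may suppose that the end is reachable from the start.

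Put $\theta=1+1/N$. Replace each vertex v by two *junctions* $v^-,v^+$ and a *link* $(v^-,v^+)$ of gain θ. Replace each arc (v, w) by a link $(v^+,w^-)$ of gain 1. The *source* is the first junction of the start vertex, and the *sink* is the second junction of the end vertex. Each of these two meets one link, and every junction meets at most three.

A link $j=(v,w)$ of gain $\theta_j$ carries a flow $x_j$ of either sign. The net outflow at a junction is

$$\operatorname{out}_v(x)=\sum_{j=(v,\cdot)}x_j-\sum_{j=(\cdot,v)}\theta_jx_j.$$

A path may use a link backward, with gain $1/\theta_j$. The gain of a path is the product of the gains along it.

A simple path from source to sink has gain at most $\theta^{N-1}$, unless it uses all N vertex links forward. In that case these links cover all junctions, so consecutive ones are joined by single arcs, and H has a Hamiltonian path.

The next proof uses the highest-gain labels of generalized flow theory; see, e.g., Ref. 16.

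**Lemma 5.1.** Suppose that H has no Hamiltonian path from start to end. Let $\operatorname{out}_v(x)$ equal $I\ge0$ at the source, $-O$ at the sink, and zero elsewhere. Suppose that

$$x_j=\kappa_j(z_v-\theta_jz_w),\qquad\kappa_j\ge0,$$

on every link $j=(v,w)$, and that $z_{\rm sink}>0$. Then $O\le\theta^{N-1}I$.

**Proof.** Delete the links with $x_j=0$. Reverse those with $x_j<0$, replacing $(x_j,\theta_j)$ by $(-\theta_jx_j,1/\theta_j)$. The outflows are unchanged, and now $x_j>0$ and $z_v>\theta_jz_w$ on every link.

Let U be the set of junctions from which a directed walk reaches the sink. Then $z>0$ on U, so each directed cycle in U has gain less than one. For $v\in U$, the largest gain $\pi_v$ of a directed walk to the sink is therefore attained on a simple path, and $\pi_{\rm sink}=1$. Put $\pi_v=0$ outside U.

On every link, $\pi_v\ge\theta_j\pi_w$. Consequently,

$$\pi_{\rm source}I-O=\sum_v\pi_v\operatorname{out}_v(x)=\sum_{j=(v,w)}x_j(\pi_v-\theta_j\pi_w)\ge0.$$

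Since $\pi_{\rm source}\le\theta^{N-1}$, the claim follows. □

**5.2. The Ground Structure.** Let $R\ge2$, $d\ge1$, and $M\ge1$ be integers. Put

$$\sigma=N(d+2),\qquad\tau=\lfloor\sigma\theta^N\rfloor-1.$$

Since $\theta^N-\theta^{N-1}\ge1/N$, we have

$$\sigma\theta^{N-1}+d<\tau\le\sigma\theta^N-1.\tag{10}$$

The ternary system has unknowns $a_0,\dots,a_R$ and $x_*$, with the rows

$$\tau a_R=(\tau+1)a_0,\qquad x_*=Ma_0.$$

Thus $a_0=\tau\lambda$ and $a_R=(\tau+1)\lambda$. The unknown $x_*$ is used only for the compliance estimate in case (a).

For each $i=1,\dots,R-1$, add a separate copy of the network, an unknown overflow $o_i$, and the rows

$$\operatorname{out}_{\rm source}=(\sigma/\tau)a_0,\qquad\operatorname{out}_{\rm sink}+a_i+o_i=0,\qquad\operatorname{out}_v=0\ \text{ elsewhere}.\tag{11}$$

Clear denominators and apply Lemma 4.1, with $\eta=0$ and $P=2\lambda$. Assumption (H2) holds: take $a_i=(\tau+i/R)\lambda$, send the flow along any path from source to sink, and solve for $o_i$.

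Write $y_i=(Cu)_i+(Cu)_{-i}$. A vector $w\in\mathcal N$ vanishes at $a_0,a_R,x_*$ and is otherwise restricted only by (11). Moreover,

$$(Cu)^TQw=\sum_{i=1}^{R-1}w(a_i)(y_i-y_{i+1}).$$

Introducing multipliers for (11), we see that (7) holds if and only if each copy has numbers $z_v$ such that

$$e_j=z_v-\theta_jz_w\quad\text{on the links},\qquad e(o_i)=z_{\rm sink},\tag{12}$$

$$y_{i+1}-y_i=e(a_i)-e(o_i).\tag{13}$$

**5.3. Proof of Theorem 5.1.** Take R = L and $\lambda_k=P_k/2$. Take $d\ge\lambda_k/(\lambda_{k+1}-\lambda_k)$ for all $k<L$. The integer M is chosen at the end.

*(No Hamiltonian path implies (b).)* Consider a design having states for all L loads. Fix $k<L$, and let Δ denote the change from load case k to k + 1.

Since $p\le0$, the $a_i$ are nondecreasing in i, so $\tau\lambda\le a_i\le(\tau+1)\lambda$ in each state. By (10),

$$\Delta a_i\ge\tau\Delta\lambda-\lambda_k\ge(\tau-d)\Delta\lambda>\theta^{N-1}\sigma\Delta\lambda.\tag{14}$$

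Equations (6) and (11)–(13) are linear for a fixed design, so the changes satisfy them as well. In particular, (6) and (14) give $\Delta e(a_i)>0$.

Suppose that $\Delta e(o_i)>0$. Then $\Delta o_i\ge0$ by (6), while Lemma 5.1 gives

$$\Delta a_i+\Delta o_i\le\theta^{N-1}\sigma\Delta\lambda.$$

This contradicts (14). Hence $\Delta e(o_i)\le0$, and (13) yields

$$\Delta y_1<\Delta y_2<\dots<\Delta y_R.\tag{15}$$

Let $\mathcal A_k\subset\{1,\dots,R\}$ be the nonempty set of pairs of feet that carry force in case k. The two feet of a pair carry equal forces. By (2), therefore, $y_i^k\le g_i+g_{-i}$, with equality on $\mathcal A_k$. It follows that $\Delta y_i\le0$ on $\mathcal A_k$ and $\Delta y_i\ge0$ on $\mathcal A_{k+1}$. By (15),

$$\max\mathcal A_k\le\min\mathcal A_{k+1}.$$

Consequently,

$$\sum_{k=1}^L(\max\mathcal A_k-\min\mathcal A_k)\le L-1.$$

Some $\mathcal A_k$ is thus a single pair. Each of its feet carries $P_k/2$, which is L times the uniform value.

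*(A Hamiltonian path implies (a).)* Let $\lambda=1$ and $a_i=\tau+i/R$. In each copy, send the flow along the Hamiltonian path. By (10),

$$o_i=\sigma\theta^N-a_i>0,\qquad 1\le i<R.$$

The path visits every junction. Put $z_{\rm sink}=1$, and define $z_v=\theta_jz_w+1$ backward along it. Define e on the links and overflows by (12), and put $e(a_i)=1$ for $1\le i<R$. On the set $\mathcal D=\{a_0,a_R,x_*\}$, put $e_j=\zeta\omega_j$, with $\zeta>0$ to be chosen.

Now (12) and (13) hold with y = 0, so $e\perp\mathcal N$. Take $\kappa_j=0$ on the unused links and $\kappa_j=x_j/e_j>0$ elsewhere. Lemma 4.2(b) gives a truss and a state with Cu = 0 and uniform contact forces. Take g = 0. Positive multiples of this state are then states for all other magnitudes of the load.

It remains to estimate the compliance. Put

$$\Omega=\sum_{j\in\mathcal D}x_j\omega_j\ge M,\qquad G_0=\sum_{j\notin\mathcal D}x_j,\qquad G_2=\sum_{j\notin\mathcal D}x_j\omega_j^2.$$

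With $\zeta=(G_0/G_2)^{1/2}$, formula (8) gives

$$EV\,f^Tu=(\zeta\Omega+G_0)(\Omega/\zeta+G_2)=\big(\Omega+\sqrt{G_0G_2}\big)^2.$$

The unknowns in $\mathcal D$ are fixed by statics. By the Cauchy–Schwarz inequality, every feasible point of $(\mathcal C)$ therefore satisfies

$$EV\,f^Tu=EV\,u^TK(t)u\ge\Omega^2.$$

Outside $\mathcal D$, the values $x_j$ and the coefficients $A_{\nu j}$ are O(N). The number of bars is polynomial in N and log M. By Lemma 4.1(b), $G_0G_2$ is then bounded by a polynomial in N and log M. Taking $M=N^c$, with a sufficiently large constant c, makes the ratio of the compliances at most $1+\varepsilon$. By homogeneity, the same ratio holds for all magnitudes. □

**Corollary 5.1.** For each $L\ge2$, problem $(\mathcal P_L)$ can be approximated within the factor L in polynomial time, and within no smaller factor unless P = NP. Unconditionally, there are instances whose optimal value is L.

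**Proof.** Combine Theorem 3.1(a) with Theorem 5.1. For the last claim, apply the construction to a digraph without a Hamiltonian path. □

**Remark 5.1.** The $P_k$ may be arbitrarily close together. Suppose that the magnitude of the force ranges over a fixed interval of positive length, however short. Choosing r/2 rational magnitudes in it, we obtain the following for every even $r\ge4$. It is NP-hard to distinguish uniform forces on r feet throughout the interval from the case where every design carrying these loads rests on two feet at some magnitude.

We now return to one load and show that the unboundedness of $\mathcal G$ is essential.

**Corollary 5.2.** Fix E, V, an even $r\ge4$, and $\Gamma\ge0$. Consider lattice structures with r feet and one point load, satisfying (H2). It is NP-hard to distinguish between the following cases:

(a) some design with g = 0 has uniform contact forces;

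(b) every design that carries the load and has $|g_i|\le\Gamma$ for all i rests on two feet.

In particular, feasibility of $(\mathcal C)$ with these gap bounds is NP-hard.

**Proof.** Take $R=r/2$, $\lambda=1$, $M=1$, and $d\ge\max\{1,4\Gamma EV\}$. A Hamiltonian path gives (a), as before.

Suppose that there is none. Since $a_i\ge\tau>\sigma\theta^{N-1}$, the argument following (14), applied to the state itself, gives $e(o_i)\le0$. By (13), (6), and $\kappa_j\le EV$,

$$y_{i+1}-y_i\ge a_i/(EV)>d/(EV)\ge4\Gamma.$$

If a pair $i<R$ carried force, (2) would give $y_i\ge-2\Gamma$ and $y_{i+1}\le2\Gamma$, a contradiction. □

## 6. Existence of Uniform Designs

For L = 1, a uniform design always exists, by Ref. 2 or Theorem 3.1. We now classify the remaining cases.

By (H2) and (2), every contact of a uniform design is closed in every load case. So $(\mathcal U_L)$ asks whether there are $t\in\mathcal T$ and $u^1,\dots,u^L$ such that

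$$K(t)u^k=F^k,\qquad Cu^k=Cu^1,\qquad k=1,\dots,L.\tag{16}$$

Indeed, given (16), a common translation along $u_0$ puts $g=Cu^1$ in $\mathcal G$.

**Theorem 6.1.** Problem $(\mathcal U_2)$ is NP-complete.

**Proof.** Hardness follows from Theorem 5.1. For membership we fix a sign pattern, a device also used in Ref. 10.

The certificate is a nonempty set $\mathcal I$ of bars, with a sign from $\{-,0,+\}$ for each of them. We check that:

- $F^1$ can be equilibrated by the bars in $\mathcal I$;
- some s supported in $\mathcal I$, with the given signs, satisfies $B^Ts=F^2-F^1$;
- some v with Cv = 0 has elongations with the given signs on $\mathcal I$.

After scaling by the bar lengths, these are rational linear feasibility problems.

A solution of (16) gives a certificate, with $\mathcal I$ the support of t and $v=u^2-u^1$. Conversely, give bar $b\in\mathcal I$ the stiffness $s_b/(Bv)_b$, or 1 if its sign is zero. Remove the other bars and rescale to volume V. Then (16) is solvable. □

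Recall that ∃ℝ is the class of problems reducible in polynomial time to the existential theory of the reals. The real solvability of a system of quadratic equations with integer coefficients is complete for this class; see Ref. 17. The next proof expresses multiplication by parallelism of plane vectors, in the manner of the von Staudt constructions used by Shor (Ref. 18).

**Theorem 6.2.** For each $L\ge3$, problem $(\mathcal U_L)$ is ∃ℝ-complete, even for lattice structures with vertical loads.

**Proof.** Membership follows from (16), since K(t) is linear in t with rational coefficients. Loads may be repeated, so it suffices to prove hardness for L = 3.

*Step 1: Source problem.* Start from a system of quadratic equations. Write each variable as a difference of two positive variables, and rearrange each equation so that both sides are nonzero polynomials with positive coefficients. Introduce a variable for each intermediate sum and product, building the coefficients from 1. Finally, homogenize with a positive variable $\mu_0$ that represents 1.

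We obtain an equivalent system in positive variables, consisting of sums and proportions,

$$\mu+\mu'=\mu'',\qquad\mu_1\mu_4=\mu_2\mu_3.\tag{17}$$

Here the letters stand for arbitrary variables, not necessarily distinct.

*Step 2: Ternary system.* In all three load cases, take $\lambda=1$ and impose $a_0=0$. Introduce unknowns $(\varphi_1,\varphi_2,\varphi_3)$, prescribed through η to be (0,0,0), (1,0,1), and (0,1,1) in the three cases. For any quantity q, write

$$\Delta q=(q^2-q^1,\ q^3-q^1)\in\mathbb R^2.$$

Thus $\Delta\varphi_1=(1,0)$, $\Delta\varphi_2=(0,1)$, and $\Delta\varphi_3=(1,1)$.

For each proportion, introduce unknowns $\psi,\psi',\psi''$ and the rows

$$\psi'=\psi-\varphi_1,\qquad\psi''=\psi-\varphi_2.$$

Next, introduce unknowns called *gauges*, each having a *base*. A variable μ has three gauges $X_{\mu,1},X_{\mu,2},X_{\mu,3}$, with bases $\varphi_1,\varphi_2,\varphi_3$. A proportion has two gauges Z and Z′, both with base ψ.

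The contacts will enforce the following relations, for each variable, sum, and proportion, respectively:

$$\Delta e(X_{\mu,1})+\Delta e(X_{\mu,2})=\Delta e(X_{\mu,3}),\tag{18}$$

$$\Delta e(X_{\mu,1})+\Delta e(X_{\mu',1})=\Delta e(X_{\mu'',1}),\tag{19}$$

$$\Delta e(Z)=\Delta e(X_{\mu_1,1})+\Delta e(X_{\mu_2,2}),\qquad\Delta e(Z')=\Delta e(X_{\mu_3,1})+\Delta e(X_{\mu_4,2}).\tag{20}$$

Number the gauges $j=1,2,\dots$, and write these relations as

$$\sum_jM_{ij}\Delta e_j=0,\qquad i=1,\dots,R-1.$$

This defines R and integers $M_{ij}$ with $|M_{ij}|\le2$. For each gauge, add unknowns $c_{j,0},\dots,c_{j,R-1}$ and the rows

$$c_{j,0}=4Rj\,a_R,\qquad c_{j,i}=c_{j,i-1}+M_{ij}a_i,\qquad x_j=(\text{base of }j)+c_{j,R-1}.$$

The resulting system is ternary, and we apply Lemma 4.1. Its free parameters are $a_1,\dots,a_{R-1}$ and the unknowns ψ. Uniform contact forces mean $a_i=i/R$, so (H2) holds. For these values, $|c_{j,i}-4Rj|<2R$. The $c_{j,i}$ are then positive, equal in the three load cases, and different for different j.

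Suppose that Δe vanishes at $a_1,\dots,a_{R-1}$ and at all $c_{j,i}$. Varying one free parameter at a time, we find that both components of Δe are orthogonal to $\mathcal N$ exactly when (18)–(20) hold and, for each proportion,

$$\Delta e(\psi)+\Delta e(\psi')+\Delta e(\psi'')+\Delta e(Z)+\Delta e(Z')=0.\tag{21}$$

*Step 3: A uniform design solves (17).* The unknowns $a_1,\dots,a_{R-1}$ and $c_{j,i}$ are nonzero and the same in all cases. By (6), Δe vanishes at them. Since $\Delta(Cu)=0$, equation (7) gives (18)–(20).

By (6), $\Delta e(X_{\mu,h})$ is a positive multiple of $\Delta\varphi_h$ for h = 1, 2, 3. By (18), the three factors coincide, and we take this common factor as the value of μ. Then (19) gives the sums. From (20) and (6),

$$\Delta\psi=\kappa(Z)\,(\mu_1,\mu_2)=\kappa(Z')\,(\mu_3,\mu_4).$$

The unknowns Z and Z′ have different values, so κ(Z) and κ(Z′) are not both zero. Hence both are positive, and $\mu_1\mu_4=\mu_2\mu_3$.

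*Step 4: A solution of (17) gives a uniform design.* Define Δx by taking $\Delta a_i=0$ and

$$\Delta\psi=(\mu_1,\mu_2)/(1+\mu_1+\mu_2).$$

Direct substitution gives

$$\Delta\psi+\mu_1\Delta\psi'+\mu_2\Delta\psi''=0.\tag{22}$$

Put $\Delta e(X_{\mu,h})=\mu\Delta\varphi_h$ and $\Delta e(\psi)=\Delta\psi$. Define $\Delta e(Z)$ and $\Delta e(Z')$ by (20). By the proportion, both are positive multiples of Δψ, so

$$\Delta e(\psi)+\Delta e(Z)+\Delta e(Z')=\chi\Delta\psi\quad\text{for some }\chi>0.$$

Put $\Delta e(\psi')=\chi\mu_1\Delta\psi'$ and $\Delta e(\psi'')=\chi\mu_2\Delta\psi''$. For all remaining unknowns, put $\Delta e_j=\Delta x_j$.

Relations (18)–(20) hold by construction, and (21) follows from (22). Moreover, $\Delta x_j=\kappa_j\Delta e_j$ with every $\kappa_j>0$. Apply Lemma 4.2(b) to the two components of Δx. We obtain one $t>0$ and displacements $v^2,v^3$ with

$$K(t)v^k=f^k-f^1=F^k-F^1,\qquad Cv^k=0.$$

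Since $t>0$, the ranges of K(t) and $B^T$ agree. By (H2), there is $u^1$ with $K(t)u^1=F^1$. Then $u^1$, $u^1+v^2$, and $u^1+v^3$ solve (16). □

**Corollary 6.1.** For every positive real algebraic number ϑ, there is a lattice structure with three rational loads such that uniform designs exist, and ϑ lies in the field generated by the bar volumes of each of them.

**Proof.** Isolate ϑ by its minimal polynomial and two strict rational inequalities. Using positive slack variables, express these conditions in the form (17), so that every solution has $\mu/\mu_0=\vartheta$ for a designated variable μ. In Step 3, each variable equals $1/\kappa_j$ for one of its gauges. By (9), this is a rational function of t with rational coefficients. □

## 7. Concluding Remarks

The gap variables are the multipliers of the single vector equation (3). With one load, that equation is uniformity itself, which explains the LP result of Ref. 2. With L loads, it controls only an average. Theorem 5.1 shows that, in the worst case, the freedom to choose the bar volumes does not improve the resulting factor L, and that the favorable instances cannot be recognized efficiently unless P = NP.

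The lower bounds concern the small-displacement model and ground structures that are given as part of the input. The structures of Section 4 omit most lattice bars and contain mechanisms, as the model of Ref. 2 permits. We have not determined the best factor when all pairs of nodes may be joined and the compliance is bounded.
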